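\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[square,numbers]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\p}[1]{\mu_{#1}}
\newcommand{\q}[1]{\tilde{\mu}_{#1}}

\title{Why are ordered classifiers approximately collinear?\\ A proof by coin toss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When classifiers are tested on two related distributions, their pairs of accuracies often fall near a line. Mania and Sra proved that this must happen if the mistakes of the classifiers are nested and the shift is moderate. We give a simpler proof. A point on the segment between two models is itself a model, one that tosses a coin to choose between them. Against a third model of the same accuracy it wins exactly as often as it loses, and the theorem says that the shift cannot move these two probabilities far apart. The proof yields slightly stronger bounds and extends to mistakes that are only approximately nested. We also shorten the passage from three models to many, and replace its constant $25/64$ by the optimal $1/4$.
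\end{abstract}

\section{Introduction}

A test accuracy is useful to the extent that it predicts performance on other data. \citet{recht} collected new test sets for CIFAR-10 and ImageNet and found that, although accuracies dropped, the new accuracy of a model was close to a linear function of the old one. Later studies found such trends for many other shifts, along with some exceptions \cite{miller,taori}.

\citet{maniasra} traced the phenomenon to model similarity \cite{similarity}. They assume that a better model is correct wherever a worse one is, and that the shift has a limited effect on the events on which models disagree. Their main result bounds the distance from a model to the line through two others, and a corollary gives one line for all models. \citet{andreassen} tested these hypotheses on models that leave the line, and other explanations have been given for Gaussian data \cite{lejeune,miller}. We know of no proof of the theorem other than the original one.

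That proof expands the residual in the probabilities of the correctness patterns of three models. It then splits the expansion into two absolute values, each of which has to be maximized over the allowed probabilities. The corollary takes a case analysis and a constrained maximization in three variables. When the mistakes are only approximately nested the cases multiply, and the authors turn to a grid search. This leaves two questions:
\begin{itemize}
\setlength{\itemsep}{0pt}
\item[\textbf{\emph{Q1}.}] \emph{Can the bound be obtained without expanding the residual?}
\item[\textbf{\emph{Q2}.}] \emph{Can one pass from three models to all models without the case analysis and the maximization?}
\end{itemize}

We answer \textbf{Q1} by comparing the middle model with a random mixture of the outer two. The residual is then the difference of two probabilities that lie in one short interval. We answer \textbf{Q2} by subtracting two instances of the three-model bound. Neither argument relies on an outside result.

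The ingredients are familiar. Mixing two classifiers to realize the segment between them is standard in ROC analysis \cite{provost}, and \citet{abnar} use it for accuracies on two tasks. Comparing two procedures through the outcomes on which they differ is the idea of McNemar's test \cite{mcnemar}. From \citet{maniasra} we keep the plan of treating three models first, and the choice of a shifted chord as the final line. Our contribution is the way these ideas are combined.

\section{Main results}

Consider models $f_1,\ldots,f_h\colon\mathcal X\to\mathcal Y$, with $h\geq 3$, and two distributions $\PP$ and $\QQ$ of labeled points $(x,y)$. Write $A_i^+=\{f_i(x)=y\}$ and $A_i^-=\{f_i(x)\neq y\}$. The two accuracies of $f_i$ are
\[
\p{i}=\PP(A_i^+)\qquad\text{and}\qquad \q{i}=\QQ(A_i^+),
\]
and the models are numbered so that $\p{1}\leq\cdots\leq\p{h}$. The \emph{residual} of $f_i$ from a line $\ell$ is $|\ell(\p{i})-\q{i}|$. Both hypotheses below are those of \citet{maniasra}.

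\begin{assumption}
\label{as:dom}
$\PP(A_i^+\cap A_j^-)\leq\zeta$ whenever $\p{i}\leq\p{j}$.
\end{assumption}

The models are \emph{ordered} if this holds with $\zeta=0$. In that case $A_1^+\subseteq\cdots\subseteq A_h^+$ up to $\PP$-null sets. No ordering is assumed under $\QQ$.

\subsection{Distributional closeness and collinearity}

Three distinct models $f_i,f_j,f_k$ define eight events $A_i^{\varepsilon_i}\cap A_j^{\varepsilon_j}\cap A_k^{\varepsilon_k}$, which we name by their signs. We call the six whose signs are not all equal \emph{cells}.

\begin{definition}
For $\delta_1,\delta_2,\nu_1,\nu_2\geq0$, the distributions $\PP$ and $\QQ$ are $(\delta_1,\delta_2,\nu_1,\nu_2)$-close if every cell $C$ of every three models satisfies
\begin{equation}
\label{eq:close}
(1-\delta_1)\PP(C)-\nu_1\;\leq\;\QQ(C)\;\leq\;(1+\delta_2)\PP(C)+\nu_2 .
\end{equation}
\end{definition}

\begin{prop}
\label{prop:main}
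Suppose the models are ordered and $\PP$, $\QQ$ are $(\delta_1,\delta_2,\nu_1,\nu_2)$-close. Take three models with $\p{i}\leq\p{j}\leq\p{k}$ and $\p{i}<\p{k}$, and put $t=(\p{j}-\p{i})/(\p{k}-\p{i})$ and $\tau=\max\{t,1-t\}$. The residual $r$ of $f_j$ from the line $\ell$ through $(\p{i},\q{i})$ and $(\p{k},\q{k})$ satisfies
\begin{equation}
\label{eq:main}
r\leq(\delta_1+\delta_2)\frac{(\p{k}-\p{j})(\p{j}-\p{i})}{\p{k}-\p{i}}+\tau\nu_1+2\nu_2 .
\end{equation}
There is also a line from which each of the three models has residual $r/2$.
\end{prop}

The condition $\p{i}<\p{k}$ only ensures that $\ell$ is defined. Proposition~1 of \cite{maniasra} has the same first term, followed by $\max\{\nu_1,\nu_2\}+(1+\tau)\nu_2$. It is implied by \eqref{eq:main}, because $\tau\nu_1+(1-\tau)\nu_2\leq\max\{\nu_1,\nu_2\}$.

\begin{corollary}
\label{cor:main}
If the models are ordered and $\PP$, $\QQ$ are $(\delta_1,\delta_2,\nu_1,\nu_2)$-close, there is a line from which all $h$ models have residual at most
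\begin{equation}
\label{eq:cor}
\frac14(\p{h}-\p{1})\frac{\delta_1+\delta_2}{2}+\nu_1+2\nu_2 .
\end{equation}
\end{corollary}

Corollary~1 of \cite{maniasra} has $25/64$ in place of $1/4$, and $3\max\{\nu_1,\nu_2\}$ in place of $\nu_1+2\nu_2$. Its authors remark that $25/64$ can be lowered at the cost of a more involved proof, without giving a value.

\subsection{An example}

The constant $1/4$ cannot be lowered. Take three ordered models whose cells $(-,+,+)$ and $(-,-,+)$ each have $\PP$-probability $d$, so that $\p{3}-\p{1}=2d$. Under $\QQ$ give these two cells probabilities $(1-\delta_1)d$ and $(1+\delta_2)d$, where $\delta_1\leq 1$ and $d$ is small, and give the other four cells probability zero. The distributions are $(\delta_1,\delta_2,0,0)$-close. The signed residuals $e_1,e_2,e_3$ from any line satisfy
\[
e_1-2e_2+e_3=\q{1}-2\q{2}+\q{3}=(\delta_1+\delta_2)d .
\]
Hence some $|e_i|$ is at least $(\delta_1+\delta_2)d/4$, which is the value of \eqref{eq:cor}.

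\section{Main arguments}

Sections~\ref{sec:prop} and~\ref{sec:cor} contain the complete proofs for ordered models. Section~\ref{sec:general} shows that the same reasoning covers $\zeta>0$. We abbreviate $\delta=\delta_1+\delta_2$.

\subsection{Proof of Proposition~\ref{prop:main}}
\label{sec:prop}

Let $g$ be the model that tosses a coin and follows $f_k$ with probability $t$ and $f_i$ otherwise. The coin is independent of the data, and we include it in $\PP$ and $\QQ$. The accuracy of $g$ is $\p{j}$ under $\PP$ and $\ell(\p{j})$ under $\QQ$. Let $W$ (a win) be the event that $g$ is right and $f_j$ is wrong, and let $L$ (a loss) be the reverse. The accuracies of $g$ and $f_j$ differ by wins minus losses, so
\begin{equation}
\label{eq:winloss}
\PP(W)=\PP(L)=:m\qquad\text{and}\qquad r=|\QQ(W)-\QQ(L)| .
\end{equation}

By the ordering, up to $\PP$-null sets, $g$ wins exactly when it follows $f_k$ on the cell $(-,-,+)$, and loses exactly when it follows $f_i$ on the cell $(-,+,+)$. In particular $m=t(\p{k}-\p{j})$. Now \eqref{eq:close} gives
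\begin{equation}
\label{eq:interval}
\QQ(W),\ \QQ(L)\ \in\ \big[(1-\delta_1)m-\tau\nu_1,\ \ (1+\delta_2)m+2\nu_2\big].
\end{equation}
For the lower end, keep only the cell and the coin outcome just named; that outcome has probability at most $\tau$. For the upper end, average over the coin: once the coin is fixed, each of $W$ and $L$ is a disjoint union of two cells. So $r$ is at most the length of the interval, which is \eqref{eq:main}.

Shifting $\ell$ vertically halfway to $(\p{j},\q{j})$ makes all three residuals equal to $r/2$. \qed

\subsection{Proof of Corollary~\ref{cor:main}}
\label{sec:cor}

Put $D=\p{h}-\p{1}$ and $\eta=\nu_1+2\nu_2$. If $D=0$, all cells are $\PP$-null, so $|\q{i}-\q{j}|\leq2\nu_2$ for all $i,j$ and a horizontal line will do. Otherwise let $\ell$ be the line through $(\p{1},\q{1})$ and $(\p{h},\q{h})$, and put $e_i=\q{i}-\ell(\p{i})$, so that $e_1=e_h=0$.

Fix $i<j$, and let $a,b,c$ be the successive gaps between $\p{1},\p{i},\p{j},\p{h}$. Subtracting $\ell$ from three points does not change the residual of one from the line through the other two. Thus \eqref{eq:main} for $(f_1,f_i,f_j)$ and for $(f_i,f_j,f_h)$, with denominators cleared, gives
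\[
|(a+b)e_i-ae_j|\leq\delta ab+\eta(a+b),
\qquad
|(b+c)e_j-ce_i|\leq\delta bc+\eta(b+c).
\]
(If a triple repeats an index or has a zero denominator, its left side is zero.) The two expressions inside the absolute values differ by $D(e_i-e_j)$. Therefore
\[
|e_i-e_j|\leq\delta\,\frac{b(D-b)}{D}+2\eta\leq\frac{\delta D}{4}+2\eta .
\]
After $\ell$ is shifted by $(\max_i e_i+\min_i e_i)/2$, every residual is at most $\delta D/8+\eta$, which is \eqref{eq:cor}. \qed

\medskip
The factor $1/4$ has a classical counterpart. When $\eta=0$, the bound on $|e_i-e_j|$ is the inequality of \citet{gruss} for the slope of the polygon through the $h$ points and the indicator of $[\p{i},\p{j}]$.

\subsection{Approximately ordered models}
\label{sec:general}

The identities \eqref{eq:winloss} did not use the ordering. They lead to a closed-form bound in the case that \citet{maniasra} study numerically.

\begin{prop}
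\label{prop:general}
In Proposition~\ref{prop:main}, replace the ordering by Assumption~\ref{as:dom} with any $\zeta\geq0$. Then
\begin{equation}
\label{eq:general}
r\leq\delta\left(\frac{(\p{k}-\p{j})(\p{j}-\p{i})}{\p{k}-\p{i}}+\zeta\right)+2(\nu_1+\nu_2).
\end{equation}
If $\p{1}<\p{h}$, all models have residual at most $\delta(\p{h}-\p{1})/8+\delta\zeta+2(\nu_1+\nu_2)$ from one line.
\end{prop}

\begin{proof}
Here
\[
m=t\,\PP(A_k^+\cap A_j^-)+(1-t)\,\PP(A_i^+\cap A_j^-)\leq t(\p{k}-\p{j}+\zeta)+(1-t)\zeta=t(\p{k}-\p{j})+\zeta .
\]
Given the coin, $W$ and $L$ still consist of two cells each. So $\QQ(W)$ and $\QQ(L)$ both lie in $[(1-\delta_1)m-2\nu_1,\ (1+\delta_2)m+2\nu_2]$, which proves \eqref{eq:general}. The last claim follows from Section~\ref{sec:cor} with $\eta=\delta\zeta+2(\nu_1+\nu_2)$.
\end{proof}

\paragraph{Comparison with the numerical bound.}
\citet{maniasra} consider accuracies $0.6$, $0.7$, $0.8$, with $\zeta=0.05$ and their ImageNet parameters $(0.31,0.38,0.005,0.008)$. For these values \eqref{eq:general} gives $0.095$, and the following distributions attain it.
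\begin{center}
\small
\begin{tabular}{c|ccc|ccc|cc}
 & ${+}{-}{-}$ & ${+}{-}{+}$ & ${-}{-}{+}$ & ${-}{+}{+}$ & ${-}{+}{-}$ & ${+}{+}{-}$ & ${+}{+}{+}$ & ${-}{-}{-}$\\
\hline
$\PP$ & 0.025 & 0.025 & 0.125 & 0.125 & 0.025 & 0.025 & 0.525 & 0.125\\
$\QQ$ & 0.0425 & 0.0425 & 0.1805 & 0.08125 & 0.01225 & 0.01225 & 0.5 & 0.12875
\end{tabular}
\end{center}
The three probabilities in Assumption~\ref{as:dom} equal $0.05$. The first three cells meet the upper bound in \eqref{eq:close} and the next three meet the lower bound. The accuracies under $\QQ$ are $0.59725$, $0.60575$, and $0.80425$, so $r=0.095$. The value $0.084$ reported from the grid search in \cite[Section~5.2]{maniasra} therefore slightly underestimates the worst case.

\section{Conclusion}

The coin toss gives a meaning to the bound of Mania and Sra. The harmonic mean of the two accuracy gaps, which appears in their statement, equals $2m$. It is the probability that exactly one of the middle model and the mixture of the outer models is correct. The main role of the ordering is to keep this probability small, and closeness limits how far the shift can favor wins over losses.

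The argument also identifies what a model needs in order to leave the line under a moderate shift: it must often disagree with the mixture of other models that matches its accuracy. This is consistent with the finding of \citet{andreassen} that effectively robust models make unusual predictions. Why ordinary training produces such similar models is a question that our proof does not address.

\appendix

\section{Halving the additive term in Corollary~\ref{cor:main}}

This appendix is not needed for the results above. If one does not ask for an explicit line, the term $\eta=\nu_1+2\nu_2$ in \eqref{eq:cor} can be halved. We use Helly's theorem \cite{helly}: if every three sets in a finite family of at least three convex subsets of the plane have a common point, then so does the whole family.

Let $\rho=\delta(\p{h}-\p{1})/8+\eta/2$, and consider the strips $S_i=\{(\alpha,\beta):|\alpha\p{i}+\beta-\q{i}|\leq\rho\}$. The right side of \eqref{eq:main} is at most $2\rho$, so by the last claim of Proposition~\ref{prop:main} any three strips meet if their models do not all have the same accuracy under $\PP$. If the three accuracies are equal, the accuracies under $\QQ$ differ by at most $2\nu_2\leq2\rho$, and the strips meet at a point with $\alpha=0$. Hence all strips have a common point, which is a line with every residual at most $\rho$.

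\end{document}
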